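# A SHORT PROOF OF THE DUALITY BETWEEN UNIFORM DIFFERENTIABILITY AND UNIFORM ROTUNDITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a continuous convex functional on a convex set $M$ with nonempty interior, and let $N\subset M$ keep a positive distance from the boundary of $M$. A short direct proof is given of Ho Duc Viet's theorem that $f$ is uniformly Gâteaux (Fréchet) differentiable on $N$ if and only if its conjugate is weak\* (norm) uniformly rotund in the direction $N$.

**Key words:** Convex functionals, conjugate functionals, uniform differentiability, rotundity.

**AMS:** 46G05, 49J50, 58C20

Theorem 1 of this note is the main result of Ho Duc Viet [1, Theorem 2], without the assumptions that the space is complete and the functional closed. In [1] it is deduced from a lemma of Asplund and Rockafellar [2] on polars of level sets. Here both implications are read off from one identity, for the Gâteaux and the Fréchet case at once, and no polars, biconjugates or moduli occur. The closest earlier argument is the usual proof of Šmulian's criterion [3], [4, Section 4.2]; the remark after Theorem 1 says what is borrowed and what is saved. Theorem 2 shows that in a Banach space the same identity also gives Theorems 3, 4 and 5 of [1].

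In what follows $X$ is a real normed space with dual $X^*$ and closed unit ball $B$. The letters $x,y,h$ stand for elements of $X$, and $u,v,w,z$ for elements of $X^*$. We write $\operatorname{Int}$ and $\operatorname{Fr}$ for the interior and the boundary. The distance to the empty set is $+\infty$.

Let $M\subset X$ be convex and let $f:M\to R$ be convex. For $x\in M$, the set $\partial f(x)$ of subgradients consists of those $u$ for which $f(y)-f(x)\ge\langle y-x,u\rangle$ for all $y\in M$. The conjugate functional is
$$f^*(u)=\sup_{y\in M}\,[\langle y,u\rangle-f(y)],$$
considered on the set $M^*$ where the supremum is finite. This set is convex and contains all subgradients of $f$, and $f^*$ is convex, being a supremum of affine functionals.

We call $f$ *uniformly Gâteaux differentiable* on $N\subset\operatorname{Int}M$ if there are $f'(x)\in X^*$, $x\in N$, such that for each $h\in B$
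$$\frac{f(x+th)-f(x)}{t}\longrightarrow\langle h,f'(x)\rangle\qquad(t\to0)$$
uniformly in $x\in N$. If the convergence is uniform in $(x,h)\in N\times B$, we call $f$ *uniformly Fréchet differentiable* on $N$.

**Definition** ([1]). Let $\tau$ be the weak\* or the norm topology of $X^*$, and let every point of $N\subset X$ be a subgradient of $f^*$ at some point of $M^*$. Then $f^*$ is *$\tau$-uniformly rotund on $M^*$ in the direction $N$* if to each $\tau$-neighborhood $V$ of $0$ there corresponds $\delta>0$ with the following property: whenever $x\in N$ is a subgradient of $f^*$ at $u\in M^*$,
$$w\in M^*,\quad f^*(w)-f^*(u)-\langle x,w-u\rangle<\delta\quad\Longrightarrow\quad w-u\in V .$$

By the Hahn–Banach theorem, a convex functional has a subgradient at every interior point of its domain at which it is continuous (see [5, Theorem 2.4.9]). This fact is already needed in [1] to formulate the theorem. It shows that the following statement includes all the functionals considered in [1, Theorem 2].

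**Theorem 1.** *Let $M$ be a convex subset of a normed space $X$ with $\operatorname{Int}M\ne\emptyset$, and let $N\subset M$ satisfy $d=\operatorname{dist}(\operatorname{Fr}N,\operatorname{Fr}M)>0$. Let $f:M\to R$ be convex and have a subgradient at each point of $\operatorname{Int}M$, as is the case when $f$ is continuous.*

*Then uniform Gâteaux (Fréchet) differentiability of $f$ on $N$ is equivalent to weak\* (norm) uniform rotundity of $f^*$ on $M^*$ in the direction $N$.*

**Proof.** We first restate the two properties. Note that $x\in N$ and $\|y-x\|<d$ imply $y\in\operatorname{Int}M$. Otherwise the segment $[x,y]$ would contain a point $p\in\operatorname{Fr}M$. Since $p\notin\operatorname{Int}N$, the segment $[x,p]$ would meet $\operatorname{Fr}N$, giving $\|y-x\|\ge d$.

For $x\in M$ and $u\in M^*$ put
$$G(x,u)=f(x)+f^*(u)-\langle x,u\rangle .$$
By the definition of $f^*$, the function $G$ is nonnegative, is convex in $u$, and vanishes exactly when $u\in\partial f(x)$. For $u\in\partial f(x)$, $y\in M$ and $w\in M^*$, expanding and using $G(x,u)=0$ gives
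$$G(y,u)=f(y)-f(x)-\langle y-x,u\rangle,\qquad G(x,w)=f^*(w)-f^*(u)-\langle x,w-u\rangle, \tag{1}$$
$$G(y,u)+G(x,w)=\langle y-x,w-u\rangle+G(y,w). \tag{2}$$

For a set $H\subset B$ consider the following conditions, in which $t_0$ and $\delta$ must serve for all $x\in N$, $u\in\partial f(x)$ and $h\in H$.

(D) For each $\varepsilon>0$ there is $t_0\in(0,d)$ such that $G(x+th,u)\le\varepsilon t$ for $0<t\le t_0$.

(R) For each $\varepsilon>0$ there is $\delta>0$ such that $w\in M^*$ and $G(x,w)<\delta$ imply $\langle h,w-u\rangle<\varepsilon$.

Let $H$ run through the one-point subsets of $B$ in the Gâteaux case, and let $H=B$ in the Fréchet case.

Condition (D) then expresses uniform differentiability. Indeed, if $f'(x)$ exists and $u\in\partial f(x)$, then $\langle h,u\rangle\le\langle h,f'(x)\rangle$ for all $h$, so $u=f'(x)$; thus uniform differentiability gives (D) by (1). Conversely, (D) for $h$ and $-h$, together with $G\ge0$, shows that any $u\in\partial f(x)$ serves as $f'(x)$.

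Condition (R) expresses uniform rotundity. Indeed, $x\in N$ is a subgradient of $f^*$ at $u$ exactly when $u$ minimizes $G(x,\cdot)$. As $\partial f(x)\ne\emptyset$, this means $u\in\partial f(x)$. Now use (1) and the fact that the sets $\{v:\langle h,v\rangle<\varepsilon\text{ for all }h\in H\}$ form a subbase of weak\* (norm) neighborhoods of $0$.

It remains to prove that (D) and (R) are equivalent for a fixed $H$.

*Assume* (D). Given $\varepsilon$, take $t_0$ from (D) and put $\delta=\varepsilon t_0$, $y=x+t_0h$. If $G(x,w)<\delta$, then by (2)
$$t_0\langle h,w-u\rangle\le G(y,u)+G(x,w)<2\varepsilon t_0 .$$
This is (R) with $2\varepsilon$ in place of $\varepsilon$.

*Assume* (R). Given $\varepsilon$, take $\delta$ from (R) and fix $0<t_0<\min(d,\delta/\varepsilon)$. Let $0<t\le t_0$, put $y=x+th$ and choose $w\in\partial f(y)$. Then (2) reads
$$G(y,u)+G(x,w)=\langle y-x,w-u\rangle. \tag{3}$$
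By convexity and (3), every point $z=u+\lambda(w-u)$, $0\le\lambda\le1$, satisfies
$$G(x,z)\le\lambda\,G(x,w)\le\langle y-x,z-u\rangle. \tag{4}$$
If $\langle h,w-u\rangle\ge\varepsilon$, one of these points has $\langle h,z-u\rangle=\varepsilon$. For it (4) gives $G(x,z)\le t\varepsilon<\delta$, contrary to (R). Hence $\langle h,w-u\rangle<\varepsilon$, and (3) gives $G(y,u)\le\varepsilon t$. This is (D). ∎

**Remark.** Three earlier methods for results of this type should be compared with this proof.

(a) The proof in [1] rests on two inclusions from [2] between level sets of $G(x+\cdot\,,u)$ and polars of level sets of $G(x,u+\cdot\,)$, for mutually conjugate functionals. It then passes to polars again. Neither step is needed above.

(b) One may bound the remainder of $f$ by a function of one real variable and conjugate the resulting inequality; see Asplund [6], Azé and Penot [7] and Zălinescu [5, Chapter 3]. In the present setting this requires constructing the moduli, a lemma on their conjugates, and the biconjugation theorem to return from $f^*$ to $f$. The proof above uses none of these.

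(c) The proof of Šmulian's criterion by $\varepsilon$-subgradients [4, Section 4.2] is the source of our implication (D) ⇒ (R), and of the idea of testing the converse with a subgradient $w$ at a nearby point. That proof makes $G(x,w)$ small by means of a local Lipschitz constant. Under the hypotheses of Theorem 1 no single constant need serve for all $x\in N$, as $f(x)=x^2$ on $M=N=R$ shows.

The simplification lies in testing (R) at the point $z$ instead of $w$, so that no bound on $w$ is required. The separate ingredients are familiar: (2) is a form of the three-point identity for Bregman distances [8], and the first inequality in (4) is the usual estimate of a convex function along a ray.

We now apply (3) and (4) to the continuity of $\partial f$. The analogue of the next theorem at a single point is classical (see [9, Chapter 2]).

**Theorem 2.** *Let $M$, $N$, $d$ and $f$ satisfy the hypotheses of Theorem 1, and let $X$ be a Banach space. The following are equivalent:*

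(i) *$f$ is uniformly Gâteaux (Fréchet) differentiable on $N$;*

(ii) *for each weak\* (norm) neighborhood $V$ of $0$ there is $\eta\in(0,d)$ such that $\partial f(y)\subset u+V$ whenever $x\in N$, $u\in\partial f(x)$ and $\|y-x\|\le\eta$;*

(iii) *the same holds with $\partial f(y)\cap(u+V)\ne\emptyset$ in place of the inclusion.*

**Proof.** Since $\partial f(y)\ne\emptyset$, (ii) implies (iii).

Assume (iii). With $H$ as before, take $\eta$ for $V=\{v:\langle h,v\rangle<\varepsilon\text{ for all }h\in H\}$. For $y=x+th$, where $h\in H$ and $0<t\le\eta$, choose $w\in\partial f(y)\cap(u+V)$. Then (3) gives $G(y,u)\le\varepsilon t$, so (i) holds.

Assume (i), and put
$$K=\{z-u:\ x\in N,\ u\in\partial f(x),\ z\in M^*,\ G(x,z)\le1\}.$$
For $h\in B$ take $t_0$ from (D) with $H=\{h\}$ and $\varepsilon=1$. By (2), $\langle h,v\rangle\le1+1/t_0$ for all $v\in K$. The same argument applies to $-h$, so $K$ is pointwise bounded. By the Banach–Steinhaus theorem there is $C>0$ such that $\|v\|<C$ on $K$.

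Given $V$, take $\delta\in(0,1)$ from the uniform rotundity supplied by Theorem 1, and fix $0<\eta<\min(d,\delta/C)$. Let $x\in N$, $u\in\partial f(x)$, $\|y-x\|\le\eta$ and $w\in\partial f(y)$. By (4),
$$G(x,z)\le\eta\|z-u\|\qquad\text{for all } z\in[u,w].$$
A point of this segment with $\|z-u\|=C$ would have $z-u\in K$, which is impossible. Hence $\|w-u\|<C$. Therefore $G(x,w)\le\eta C<\delta$, and so $w-u\in V$. This proves (ii). ∎

**Remark.** The uniform lower semicontinuity of $\partial f$ assumed in Theorems 3 and 4 of [1] implies (iii). Both theorems thus follow from (3), without the selection theorem of Michael and the lemma of Browder and Minty used there for Theorem 4. The implication (i) ⇒ (ii) contains Theorem 5 of [1] and shows that its assumption that $f$ is bounded can be dropped.

## References

[1] HO DUC VIET: Remarks on subdifferentials of convex functionals, Comment. Math. Univ. Carolinae 16 (1975), 641–661.

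[2] E. ASPLUND, R. T. ROCKAFELLAR: Gradients of convex functions, Trans. Amer. Math. Soc. 139 (1969), 443–467.

[3] V. L. ŠMULIAN: Sur la dérivabilité de la norme dans l'espace de Banach, Dokl. Akad. Nauk SSSR 27 (1940), 643–648.

[4] J. M. BORWEIN, J. D. VANDERWERFF: Convex Functions: Constructions, Characterizations and Counterexamples, Cambridge University Press, Cambridge 2010.

[5] C. ZĂLINESCU: Convex Analysis in General Vector Spaces, World Scientific, River Edge 2002.

[6] E. ASPLUND: Fréchet differentiability of convex functions, Acta Math. 121 (1968), 31–47.

[7] D. AZÉ, J.-P. PENOT: Uniformly convex and uniformly smooth convex functions, Ann. Fac. Sci. Toulouse Math. (6) 4 (1995), 705–730.

[8] G. CHEN, M. TEBOULLE: Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993), 538–543.

[9] R. R. PHELPS: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin 1993.
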